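\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\tE}{\widetilde{\mathbb{E}}}
\newcommand{\tP}{\widetilde{\mathbb{P}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ep}{\varepsilon}
\newcommand{\ma}{\mathsf{a}}
\newcommand{\ms}{\mathsf{s}}
\newcommand{\me}{\mathsf{e}}
\newcommand{\mm}{\mathsf{m}}
\newcommand{\mq}{\mathsf{q}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{\Large\bf Heavy-traffic limit of a state-dependent queue with oscillating drift: a second-order correction\\ to the stationary density}
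\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kobayashi, Miyazawa and Sakuma found the heavy-traffic limit of the stationary distribution of a single-server queue whose two renewal clocks run at queue-length dependent speeds. With the queue length scaled by $n^{-1/2}$, they require the drift, which is the difference of the speeds, to be of order $n^{-1/2}$ and to converge uniformly after scaling. They also assume that the limit has a density.

We keep their assumptions on the renewal processes: finite third moments, and spread-out, unbounded inter-arrival times. We let the drift be as large as $n^{-1/4}$ and change sign from one queue length to the next, and ask only that certain partial sums over the queue lengths converge. Under a negative drift condition on an effective potential, stationary distributions exist for large $n$ and converge to a distribution with an explicit density.

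The exponent of this density contains a new term, which is quadratic in the drift. If the drift is $o(n^{-1/4})$, the term vanishes and the known two-moment formula holds, with no density assumption. At the order $n^{-1/4}$, it can change the limit and even decide stability. For Poisson arrivals, its coefficients determine the whole service time distribution.
\end{abstract}

\noindent{\bf Keywords:} state-dependent queue, stationary distribution, heavy traffic, oscillating drift, effective potential, basic adjoint relationship.

\section{Introduction}

Consider a single-server queue driven by two renewal processes, whose clocks run at speeds $\lambda(\ell)$ and $\mu(\ell)$ while $\ell$ customers are present. Heavy-traffic approximations are attractive for choosing these speeds because they use only two moments of the inter-arrival and service times. We ask how irregular the speeds may be before two moments cease to suffice, and what the limit is at that point.

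Atar and Miyazawa \cite{AM} derived the process limit when the speeds change at finitely many levels, and Miyazawa \cite{M25} studied the stationary distribution of a related two-level model. Process limits for networks, under Lipschitz conditions, were recently given in \cite{M26}. The work closest to ours is that of Kobayashi, Miyazawa and Sakuma \cite{KMS}. Their heavy-traffic condition implies that, uniformly in $x>0$,
\begin{equation}\label{eq:KMS}
 \lambda^{(n)}(\lceil n^{1/2}x\rceil)\to\lambda(x),\qquad
 n^{1/2}(\lambda^{(n)}-\mu^{(n)})(\lceil n^{1/2}x\rceil)\to b(x),
\end{equation}
where $\lambda$, $1/\lambda$ and $b$ are bounded. Suppose that $b(x)$ has a limit $b_\infty<0$ as $x\to\infty$. Their Theorem 3.2 then identifies the limit of the scaled stationary queue length. Its density is proportional to
\begin{equation}\label{eq:KMSh}
 \frac1{\lambda(x)}\exp\Big(c\int_0^x\frac{b(u)}{\lambda(u)}\,du\Big),
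 \qquad c=\frac2{\sigma_A^2+\sigma_S^2},
\end{equation}
where $\sigma_A^2$ and $\sigma_S^2$ are the variances of the unit-mean inter-arrival and service times. That theorem assumes that every vague subsequential limit has a density. They verify this for multi-level queues and conjecture it in general.

Condition \eqref{eq:KMS} is far from necessary when all times are exponential. The queue length is then a birth-and-death process, governed by the partial sums of $\log(\lambda(\ell)/\mu(\ell))$, and the terms may be much larger than $n^{-1/2}$ as long as they cancel. Independent terms of size $n^{-1/4}$ give the scaling under which Sinai's walk approaches Brox's diffusion \cite{Sei}. We treat drifts of this size for general renewal input, under the distributional assumptions of \cite{KMS}. There are three main results.

\begin{itemize}
\item[i)] For a single queue with uniformly small drift, we bound the total variation error of an explicit approximation to the stationary queue length distribution. It is built from an \emph{effective potential}, which has a linear and a quadratic term in the drift (Theorem \ref{thr:single}).

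\item[ii)] For drifts of order $n^{-1/4}$, we replace \eqref{eq:KMS} by the convergence of partial sums. If the effective potential has a negative drift, the queues are eventually stable and we obtain the heavy-traffic limit in closed form. If it has a positive drift, they are eventually unstable (Theorem \ref{thr:main}). The convergence theorem of \cite{KMS}, without its density assumption, is a special case in which the quadratic term vanishes.

\item[iii)] We evaluate the quadratic term (Theorem \ref{thr:K}). Unless a certain function $K$ is identically zero, $n^{-1/4}$ is exactly the order at which the two-moment formula breaks down (Corollaries \ref{cor:two} and \ref{cor:sharp}). For Poisson arrivals, $K\equiv0$ only for exponential service, and no finite number of moments determines the limit.
\end{itemize}

We use the basic adjoint relationship, BAR for short. Choosing test functions whose jumps have mean zero is a known device; see \cite{BDM,M25,KMS} and the compensated queue length in \cite{BS}. Here we construct one such function for each queue length, which gives an exact formula for each stationary probability. The construction uses the Banach algebra method of renewal theory (e.g., \cite{Sg}). We also remove the common factor of the two speeds by a change of measure, in the spirit of the proportionality results in \cite{BBBK}. For Poisson arrivals, an exact recursive solution is given in \cite{AB}. For random walks on a finite strip, a potential defined through matrix products is used in \cite{BG}. We do not study process limits, or drifts of larger order than $n^{-1/4}$ on the scale $n^{1/2}$.

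Section \ref{sec:pre} gives the model and the assumptions, and Section \ref{sec:main} states the results. Section \ref{sec:BAR} extracts what we need from the BAR, and Section \ref{sec:proofs} completes the proofs. One analytic lemma is proved in the Appendix.

\section{Preliminaries and assumptions}\label{sec:pre}

We write $\rho(\phi)=\int\phi\,d\rho$ for a measure $\rho$, and $\nabla^2a_j=a_{j+1}-2a_j+a_{j-1}$ for a sequence $(a_j)$. We put $\sgn(0)=0$.

\subsection{State-dependent queue}

Let $T_A$ and $T_S$ be independent positive random variables with variances $\sigma_A^2$ and $\sigma_S^2$, and let $c$ be as in \eqref{eq:KMSh}. The following conditions, all taken from \cite{KMS}, are in force throughout.
\begin{itemize}
\item[(2.a)] $T_A$ and $T_S$ have unit means and finite third moments.
\item[(2.b)] $T_A$ is unbounded. It is also spread out, that is, some convolution power of its law has a nonzero absolutely continuous part.
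\item[(2.c)] The speeds $\lambda(\ell)$, $\ell\ge0$, and $\mu(\ell)$, $\ell\ge1$, are bounded and bounded away from zero. We put $\mu(0)=0$.
\end{itemize}

The queue is the strong Markov process $X(t)=(L(t),R_e(t),R_d(t))$ on $\Z_+\times(0,\infty)^2$ defined as follows. The residual times $R_e$ and $R_d$ decrease at rates $\lambda(L)$ and $\mu(L)$. When $R_e$ reaches zero, $L$ increases by one and $R_e$ is reset to a fresh copy of $T_A$. When $R_d$ reaches zero, $L$ decreases by one and $R_d$ is reset to a fresh copy of $T_S$. In a tie, the arrival is carried out first.

We use one result of \cite{KMS}, namely its Lemma 2.5: under (2.a)--(2.c), a stationary distribution exists if $\lambda(\ell)-\mu(\ell)$ has a negative limit as $\ell\to\infty$.

Define the \emph{mean speed} and the \emph{relative drift} by
\[
 v_\ell=\frac{\lambda(\ell)+\mu(\ell)}2,\qquad
 \ep_\ell=\frac{\lambda(\ell)-\mu(\ell)}{v_\ell},\qquad \ell\ge0.
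\]
Thus $\lambda(\ell)=v_\ell(1+\ep_\ell/2)$, $\mu(\ell)=v_\ell(1-\ep_\ell/2)$ and $\ep_0=2$.

\subsection{Effective potential}

Let $\varphi_A(\xi)=\E[e^{-i\xi T_A}]$ and $\varphi_S(\xi)=\E[e^{i\xi T_S}]$. Put $e_j=\varphi_A^j$ and $e_{-j}=\varphi_S^j$ for $j\ge0$, and define
\begin{equation}\label{eq:kappa}
 \kappa_j=\frac1\pi\int_0^\infty \operatorname{Im}
 \Big[\frac{(1-\varphi_A)(1-\varphi_S)}{1-\varphi_A\varphi_S}\,\nabla^2e_j\Big](\xi)\,\frac{d\xi}{\xi^3}
 -\frac c2\sgn(j),\qquad j\in\Z.
\end{equation}

\begin{lemma}\label{lem:kappa}
The integrals in \eqref{eq:kappa} converge absolutely, and $\sum_j|\kappa_j|<\infty$.
\end{lemma}

This is proved in Section \ref{sec:sum}. It allows us to define the continuous function
\[
 K(\omega)=\sum_{j\in\Z}\kappa_j\cos(j\omega),\qquad 0\le\omega\le\pi,
\]
which depends only on the laws of $T_A$ and $T_S$. The effective potential is
\begin{equation}\label{eq:W}
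 W_\ell=c\sum_{i=1}^\ell\ep_i(1+\eta_i),\quad \ell\ge0,
 \qquad\text{where}\quad \eta_i=\sum_{k\ge1}\kappa_{i-k}\,\ep_k .
\end{equation}

\subsection{Heavy-traffic conditions}

Take a sequence of queues with common $T_A$ and $T_S$, and mark the $n$-th by the superscript $(n)$. Our heavy-traffic conditions are these.
\begin{itemize}
\item[(2.d)] $\sup_{\ell\ge1}|\ep^{(n)}_\ell|=O(n^{-1/4})$, and $v^{(n)}_\ell$ is bounded and bounded away from zero, uniformly in $n$ and $\ell$.
\item[(2.e)] There are functions $v$, $B$ and $Q_j$, $j\ge0$, such that, for every $x\ge0$,
\[
 n^{-1/2}\sum_\ell\frac1{v^{(n)}_\ell}\to\int_0^x\frac{du}{v(u)},\qquad
 \sum_\ell\ep^{(n)}_\ell\to B(x),\qquad
 \sum_\ell\ep^{(n)}_\ell\ep^{(n)}_{\ell+j}\to Q_j(x),
\]
where the sums run over $1\le\ell\le n^{1/2}x$. The second sum is bounded, uniformly in $n$ and in $x$ in any bounded set.
\end{itemize}
Under (2.d), the first and third limits always exist along a subsequence, by the Arzel\`a--Ascoli theorem. The role of $b_\infty<0$ is taken by the following condition.
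\begin{itemize}
\item[(2.f)] There are $C_0,\gamma>0$ such that, for all large $n$,
\[
 W^{(n)}_\ell-W^{(n)}_k\le C_0-\gamma n^{-1/2}(\ell-k),\qquad 0\le k\le\ell .
\]
\end{itemize}

\begin{remark}\label{rem:neg}
Under (2.d) and (2.e), $\eta^{(n)}_\ell=O(n^{-1/4})$ uniformly in $\ell$, and $W^{(n)}_\ell$ is bounded for $\ell\le n^{1/2}x_0$, for each $x_0$. Hence (2.f) holds if there are $x_0,\gamma'>0$ such that $\ep^{(n)}_\ell\le-\gamma'n^{-1/2}$ for all $\ell>n^{1/2}x_0$ and all large $n$.
\end{remark}

\subsection{Stationary framework and BAR}

Let $X(\cdot)$ be stationary. Write $X=(L,R_e,R_d)$ for $X(0)$, and put $Z=R_d-R_e$. Define a probability $\tP$ by $\tE[\,\cdot\,]=\E[v_L\,\cdot\,]/\E[v_L]$, and let
\[
 p_k=\tP(L=k)=\frac{v_k\PP(L=k)}{\E[v_L]},\qquad \pi_k(\phi)=\tE[\phi(Z);L=k].
\]
Let $u_k(dw)$ be the expected number of arrivals in $(0,1]$ that are immediately preceded by a state with $L=k$ and $Z\in dw$, divided by $\E[v_L]$. Define $d_k(dw)$ in the same way for departures. By the rule for ties, $u_k$ is carried by $[0,\infty)$ and $d_k$ by $(-\infty,0)$. Also $d_0=0$.

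A \emph{test function} is a function $f(k,x,y)$ on $\Z_+\times[0,\infty)^2$ which is Lipschitz in $(x,y)$, uniformly in $k$, and whose mean jumps
\begin{align*}
 \Delta_ef(k,w)&=\E[f(k+1,T_A,w)]-f(k,0,w), && k\ge0,\ w\ge0,\\
 \Delta_df(k,w)&=\E[f(k-1,|w|,T_S)]-f(k,|w|,0), && k\ge1,\ w<0,
\end{align*}
are bounded. Let $\cH f=-(1+\ep_k/2)\partial_xf-(1-\ep_k/2)\partial_yf$. More precisely, $\cH f$ is any bounded Borel function that equals this directional derivative almost everywhere on each line of motion. In particular, if $f(k,x,y)=\phi_k(y-x)$, we may take $\cH f=\ep_k\phi_k'(y-x)$ with any bounded version of $\phi'_k$. The BAR is
\begin{equation}\label{eq:BAR}
 \tE[\cH f(X)]+\sum_{k\ge0}u_k(\Delta_ef(k,\cdot))+\sum_{k\ge1}d_k(\Delta_df(k,\cdot))=0 .
\end{equation}

To see this, write $f(X(1))-f(X(0))$ as $\int_0^1v_{L(t)}\cH f(X(t))\,dt$ plus the sum of the jumps. The number of jumps has finite mean by (2.c). Each jump is at most a constant times $1+T$ in absolute value, where the fresh variable $T$ is independent of the epoch of the jump and of the preceding state. So the difference is integrable, and its mean is $\E[v_L]$ times the left side of \eqref{eq:BAR}. The mean is zero when $f$ is truncated at $\pm r$, by stationarity, and hence for $f$ itself by dominated convergence.

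\section{Main results}\label{sec:main}

Recall that (2.a)--(2.c) are always assumed. The first theorem concerns a single queue. For $N\le\infty$, let
\[
 D_N=\sup_{0\le k\le N}\ \sum_{\ell=k}^Ne^{W_\ell-W_k}.
\]
This is the length scale of the effective potential.

\begin{theorem}\label{thr:single}
There are $\delta_0>0$ and a positive function $\varrho$ with $\varrho(\delta)\to0$ as $\delta\downarrow0$, both depending only on the laws of $T_A$ and $T_S$, with the following property. Suppose that $\sup_{\ell\ge1}|\ep_\ell|\le\delta\le\delta_0$. Then, for every stationary distribution, there is $\theta\ge0$ such that
\begin{equation}\label{eq:single}
 \sum_{\ell=0}^N\Big|\frac{v_\ell\,\PP(L=\ell)}{\E[v_L]}-\theta e^{W_\ell}\Big|
 \le\varrho(\delta)\,(1+\delta^2D_N)\qquad\text{for all }N\le\infty .
\end{equation}
\end{theorem}

The error is thus small even when the length scale is of order $\delta^{-2}$. This leads to the heavy-traffic limit. Let $\nu^{(n)}$ be the law of $n^{-1/2}L^{(n)}$ under any stationary distribution of the $n$-th queue, and define
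\begin{equation}\label{eq:h}
 h(x)=\frac{e^{V(x)}}{v(x)},\qquad
 V(x)=c\,B(x)+c\sum_{j\in\Z}\kappa_j\,Q_{|j|}(x),\qquad x\ge0 .
\end{equation}

\begin{theorem}\label{thr:main}
Assume (2.d) and (2.e).
\begin{itemize}
\item[(i)] If (2.f) holds, then the $n$-th queue has a stationary distribution for all large $n$, the function $h$ is integrable, and $\nu^{(n)}$ converges weakly to the distribution with density $h/\int_0^\infty h$. Moreover,
\begin{equation}\label{eq:TV}
 \sum_{\ell\ge0}\Big|\PP(L^{(n)}=\ell)-\frac{\exp(W^{(n)}_\ell)}{C^{(n)}v^{(n)}_\ell}\Big|\to0,
 \qquad C^{(n)}=\sum_{\ell\ge0}\frac{\exp(W^{(n)}_\ell)}{v^{(n)}_\ell}.
\end{equation}
\item[(ii)] If (2.f) holds with $-W^{(n)}$ in place of $W^{(n)}$, then, for all large $n$, the $n$-th queue has no stationary distribution.
\item[(iii)] Whenever the $\nu^{(n)}$ exist, each of their vague subsequential limits is a constant multiple of $h(x)\,dx$. In particular, they converge vaguely to zero if $h$ is not integrable.
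\end{itemize}
\end{theorem}

\begin{corollary}\label{cor:two}
If $\sup_{\ell\ge1}|\ep^{(n)}_\ell|=o(n^{-1/4})$, or if $K\equiv0$, then Theorem \ref{thr:main} holds with the two-moment formula $h=e^{cB}/v$. In particular, \eqref{eq:KMS} and $b_\infty<0$ imply that $\nu^{(n)}$ converges weakly to the distribution with density proportional to \eqref{eq:KMSh}.
\end{corollary}

\begin{proof}
In the first case all $Q_j$ vanish. In the second, $\kappa_j+\kappa_{-j}=0$ for all $j$. Under \eqref{eq:KMS}, conditions (2.d) and (2.e) hold with $v=\lambda$, $B(x)=\int_0^xb/\lambda$ and $Q_j=0$. If $b_\infty<0$, Remark \ref{rem:neg} gives (2.f).
\end{proof}

The next corollary shows that $o(n^{-1/4})$ cannot be replaced by $O(n^{-1/4})$ unless $K\equiv0$. It also gives $K(\omega)$ a meaning: it is the drift generated by an oscillation of frequency $\omega$.

\begin{corollary}\label{cor:sharp}
Let $a,b\in\R$ and $0<\omega\le\pi$. For large $n$, let $v^{(n)}_\ell\equiv1$ and
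\[
 \ep^{(n)}_\ell=n^{-1/4}a\sqrt2\cos(\omega\ell+\pi/4)+n^{-1/2}b,\qquad\ell\ge1 .
\]
Put $b_{\rm eff}=b+a^2K(\omega)$. If $b_{\rm eff}<0$, then $\nu^{(n)}$ exists for large $n$ and converges weakly to the exponential distribution with rate $c|b_{\rm eff}|$. If $b_{\rm eff}>0$, there is no stationary distribution for large $n$.
\end{corollary}

\begin{theorem}\label{thr:K}
The function $K$ has the following properties.
\begin{itemize}
\item[(i)] If $T_A$ and $T_S$ have the same law, then $K\equiv0$.
\item[(ii)] $K(0)=\frac34c\,(\sigma_A^2-\sigma_S^2)+\frac16c^2\,\E[(T_S-T_A)^3]$.
\item[(iii)] Let $T_A$ be exponential and $G(q)=\E[e^{-qT_S}]$. Then
\[
 K(\omega)=\operatorname{Re}\frac{1-G(1-e^{i\omega})}{G(1-e^{i\omega})-e^{i\omega}}-\frac12,
 \qquad 0<\omega\le\pi .
\]
In this case $K$ determines the law of $T_S$. In particular, $K\equiv0$ only if $T_S$ is exponential.
\end{itemize}
\end{theorem}

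\begin{remark}
For $\omega=\pi$, the drift in Corollary \ref{cor:sharp} is $(-1)^\ell an^{-1/4}+bn^{-1/2}$. With Poisson arrivals,
\[
 K(\pi)=\frac{1-3G(2)}{2(1+G(2))}.
\]
This is positive for deterministic service and negative for gamma service with shape $1/2$. So an alternating drift can destabilize a queue with $b<0$, and can stabilize one with $b>0$.

No finite number of moments decides the matter. Given $r\ge2$, let $I$ be binomial with parameters $r+1$ and $1/2$, and consider the two laws of $T_S=2(1+I)/(r+3)$ conditioned on the parity of $I$. Their first $r$ moments agree, and their means are one, because $\E[(-1)^II^j]=0$ for $0\le j\le r$. Their values of $G(2)$ differ, because $\E[(-z)^I]\ne0$ for $0<z<1$. For suitable $a$ and $b$, one queue therefore has an exponential limit while the other has no stationary distribution.
\end{remark}

\begin{remark}
The function $B$ need not be differentiable. Let $v^{(n)}_\ell\equiv1$, let $\ep^{(n)}_\ell=\pm n^{-1/4}$ with independent fair signs for $1\le\ell\le n^{1/2}$, and let $\ep^{(n)}_\ell=-n^{-1/2}$ for larger $\ell$. By Donsker's theorem, the law of large numbers and Skorokhod's representation, the signs for different $n$ can be coupled so that (2.d)--(2.f) hold almost surely. On $[0,1]$, $B$ is then a Brownian motion and $h(x)=\exp(cB(x)+c\kappa_0x)$.
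\end{remark}

\begin{remark}
Theorem 3.2 of \cite{KMS} also states that $b_\infty<0$ is necessary for convergence. This needs qualification when $b_\infty=0$. Take exponential times, $\lambda^{(n)}\equiv1+n^{-1/2}$ and $\mu^{(n)}(\ell)=\lambda^{(n)}(1+n^{-1})(1+2/(n^{1/2}+\ell))$. Then $b(x)=-2/(1+x)\to0$, but the birth-and-death formula gives the limit density $(1+x)^{-2}$. For this reason, Theorem \ref{thr:main}(iii) is stated in terms of the integrability of $h$.
\end{remark}

\section{Exact and asymptotic BAR}\label{sec:BAR}

In this section, $X(\cdot)$ is a stationary queue with $\sup_{\ell\ge1}|\ep_\ell|\le\delta\le1$. Constants $C$ depend neither on the speeds nor on the stationary distribution. After some basic facts, we derive an exact formula for $p_\ell$, split its kernel into a step and a summable part, and show that $Z$ is asymptotically independent of $L$.

\subsection{Basic facts}

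\begin{lemma}\label{lem:basic}
\begin{itemize}
\item[(i)] $\sum_ku_k(\R)=\sum_kd_k(\R)=1$ and $\sum_k\ep_kp_k=0$. Hence $2p_0\le\delta$ and $\sum_k|\ep_k|p_k\le2\delta$.
\item[(ii)] $\tP(R_e>t)\le2\E[(T_A-t)^+]$ and $\tP(R_d>t,L\ge1)\le2\E[(T_S-t)^+]$ for $t\ge0$.
\item[(iii)] $\tP(R_d\in\cdot\,,L=0)=p_0\,\PP(T_S\in\cdot)$.
\end{itemize}
\end{lemma}

\begin{proof}
Taking $f=x$ and $f=y$ in \eqref{eq:BAR} gives $\sum_ku_k(\R)=1+\tE[\ep_L]/2$ and $\sum_kd_k(\R)=1-\tE[\ep_L]/2$. Taking $f=k$ shows that these are equal, which proves (i). For (ii), take $f=(x-t)^+$ and $f=(y-t)^+$. For (iii), take $f=(x\wedge t)\phi(y)1(k=0)$ with $\phi$ bounded and Lipschitz. Then
\[
 2\tE[\phi(R_d);L=0,R_e<t]=\E[\phi(T_S)]\int(|w|\wedge t)\,d_1(dw).
\]
Compare this with the case $\phi=1$, and let $t\to\infty$.
\end{proof}

\subsection{Test functions and an exact formula}

Let $\cM$ be the Banach algebra of measures $\rho$ on $\R$ with $\|\rho\|=\int(1+|t|)|\rho|(dt)<\infty$. The product is convolution, and $1$ denotes the unit mass at the origin. Put $\widehat\rho(\xi)=\int e^{i\xi t}\rho(dt)$. The algebra acts on functions of at most linear growth by $\rho\phi(w)=\int\phi(w+t)\rho(dt)$.

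Let $\ma$ and $\ms$ be the laws of $-T_A$ and $T_S$. Let $T_A^*$ and $T_S^*$ be independent, with densities $\PP(T_A>t)$ and $\PP(T_S>t)$ on $(0,\infty)$. Let $\ma_*$ and $\ms_*$ be the laws of $-T_A^*$ and $T_S^*$, and put $\mm=\ma_*\ms_*$. Finally, with $Y=T_S-T_A$, let $\mq$ have the density $\E[(Y-t)^+]$ for $t>0$ and $\E[(t-Y)^+]$ for $t<0$. It has mass $1/c$ and first moment $\E[Y^3]/6$. All these measures lie in $\cM$ by (2.a).

Since $\E[Y]=0$, Taylor's formula gives
\begin{equation}\label{eq:taylor}
 (\ma\ms-1)\phi=\mq\phi''
\end{equation}
for $\phi\in C^2$ with bounded derivatives. The Fourier transforms satisfy
\begin{equation}\label{eq:FT}
 1-\widehat\ma=i\xi\,\widehat\ma_*,\qquad 1-\widehat\ms=-i\xi\,\widehat\ms_*,\qquad
 1-\widehat\ma\,\widehat\ms=\xi^2\,\widehat\mq .
\end{equation}

\begin{lemma}\label{lem:wiener}
The measure $1-\ma\ms+\mq$ has an inverse $\Lambda\in\cM$, which is real and has mass $c$.
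\end{lemma}

The proof is in the Appendix. Define $\Gamma=\Lambda[(1-\ma)(1-\ms)+\mm]$ and $M_0=-1-\Gamma$. For $j\ge1$, define
\[
 M_j=\ma^{j-1}\Lambda[(1-\ma)^2-\ma_*^2],\qquad M_{-j}=\ms^{j-1}\Lambda[(1-\ms)^2-\ms_*^2].
\]
Then $\Gamma$ has mass $c$, $M_j$ has mass $-c$ for $j\neq0$, and $\sup_j|M_j|(\R)<\infty$. Put $\me_j=\ma^j$ and $\me_{-j}=\ms^j$ for $j\ge0$. By \eqref{eq:FT}, we have $(1+\xi^{-2})\widehat\Lambda=1/(1-\widehat\ma\,\widehat\ms)$ for $\xi\ne0$, and therefore
\begin{equation}\label{eq:Mhat}
 \widehat\Gamma=\frac{(1-\widehat\ma)(1-\widehat\ms)}{1-\widehat\ma\,\widehat\ms},\qquad
 \widehat M_j=\frac{\nabla^2\widehat\me_j}{1-\widehat\ma\,\widehat\ms},\qquad
 \widehat\mm\,\widehat M_j=\xi^{-2}\,\widehat\Gamma\,\nabla^2\widehat\me_j .
\end{equation}
Directly from the definition of $\me_j$,
\begin{equation}\label{eq:e}
 \me_j-\ma\me_{j-1}=1(j\le0)(1-\ma\ms)\me_j,\qquad
 \me_j-\ms\me_{j+1}=1(j\ge0)(1-\ma\ms)\me_j .
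\end{equation}

\begin{lemma}[Exact formula]\label{lem:exact}
Let $f_j(w)=\frac12\int|w+t|M_j(dt)$ and $f_j'=\frac12M_j\sgn$. Then
\[
 p_\ell=\tE[\ep_L\,f'_{\ell-L}(Z)],\qquad\ell\ge0 .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:Mhat} and \eqref{eq:e},
\[
 M_j-\ma M_{j-1}=\nabla^2[1(j\le0)\me_j],\qquad M_j-\ms M_{j+1}=\nabla^2[1(j\ge0)\me_j].
\]
The integral $\int|w+t|\me_j(dt)$ equals $w-j$ if $w\ge0$ and $j\le0$. It equals $|w|+j$ if $w\le0$ and $j\ge0$. Taking second differences in $j$, we obtain
\begin{align}
 (f_j-\ma f_{j-1})(w)&=\tfrac12\big[w\,1(j=1)-(w-1)1(j=0)\big],&& w\ge0,\label{eq:j1}\\
 (f_j-\ms f_{j+1})(w)&=\tfrac12\big[|w|\,1(j=-1)-(|w|-1)1(j=0)\big],&& w\le0.\label{eq:j2}
\end{align}
Now take
\[
 f(k,x,y)=f_{\ell-k}(y-x)+\tfrac12(x+y-1)1(k=\ell),
\]
which is Lipschitz uniformly in $k$, and put $j=\ell-k$. The mean jumps of the first term are the negatives of the left sides of \eqref{eq:j1} and \eqref{eq:j2}. Those of the second term are the right sides. Hence $\Delta_ef=\Delta_df=0$. Since $\cH f=\ep_kf'_{\ell-k}(y-x)-1(k=\ell)$, the lemma follows from \eqref{eq:BAR}.
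\end{proof}

\subsection{Summable part of the kernel}\label{sec:sum}

Put $J_{-1}=0$ and
\[
 J_\ell=c\sum_{k=0}^\ell\ep_kp_k,\qquad \bar J_\ell=\tfrac12(J_{\ell-1}+J_\ell),\qquad\ell\ge0 .
\]
Lemma \ref{lem:basic}(i) gives
\begin{equation}\label{eq:J}
 \bar J_\ell=\frac c2\sum_k\ep_kp_k\sgn(\ell-k),\qquad
 \sup_\ell|J_\ell|\le\sum_{\ell\ge0}|J_\ell-J_{\ell-1}|\le2c\delta .
\end{equation}

\begin{lemma}\label{lem:sum}
Let $\rho_+,\rho_-\in\cM$ be real measures with the same mass $-c\zeta$. Let $\phi_0$ be a bounded Borel function, and put $\phi_j=\frac12\ma^{j-1}\rho_+\sgn$ and $\phi_{-j}=\frac12\ms^{j-1}\rho_-\sgn$ for $j\ge1$. Let $g_j=\phi_j-\frac12c\zeta\sgn(j)$. Then there is a summable sequence $(\tau_j)_{j\in\Z}$, independent of the speeds and the stationary distribution, such that
\[
 \mm(|g_j|)\le\tau_j,\quad \sum_{k\ge1}\pi_k(|g_j|)\le\tau_j\quad(j\in\Z),\qquad
 \pi_0(|g_j|)\le p_0\tau_j\quad(j\ge0).
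\]
Consequently, $\sum_{\ell\ge0}\big|\tE[\ep_L\phi_{\ell-L}(Z)]-\zeta\bar J_\ell\big|\le2\delta\sum_j\tau_j$.
\end{lemma}

\begin{proof}
For $j\ge1$, we have $g_j=\frac12\ma^{j-1}\rho_+(\sgn+1)$ and $g_{-j}=\frac12\ms^{j-1}\rho_-(\sgn-1)$. So
\[
 |g_j|\le\bar g_j:=\ma^{j-1}|\rho_+|1_{[0,\infty)},\qquad
 |g_{-j}|\le\bar g_{-j}:=\ms^{j-1}|\rho_-|1_{(-\infty,0]} .
\]
Here $\bar g_j$ is nondecreasing and $\bar g_{-j}$ is nonincreasing. The sum $\sum_{i\ge0}\ma^i1_{[0,\infty)}$ is the renewal function of $T_A$, which grows at most linearly, and the analogous fact holds for $T_S$. As $\rho_\pm\in\cM$, we get $\sum_{j\ne0}\bar g_j(w)\le C(1+|w|)$.

Let $Z^*\ge0$ have the tail
\[
 \PP(Z^*>t)=1\wedge\big(2\E[(T_A-t)^+]+2\E[(T_S-t)^+]+\PP(T_S>t)\big).
\]
Then $\E[Z^*]<\infty$. The variable $Z^*$ stochastically dominates $T_S$ and $|T_S^*-T_A^*|$. By Lemma \ref{lem:basic}(ii), it also dominates $|Z|1(L\ge1)$ under $\tP$. Put $\tau_{\pm j}=\E[\bar g_{\pm j}(\pm Z^*)]$ for $j\ge1$, and $\tau_0=\sup|g_0|$. This sequence is summable, and the first two bounds follow by monotonicity. The third follows from $Z\le R_d$ and Lemma \ref{lem:basic}(iii).

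Finally, by \eqref{eq:J}, the difference in the last assertion equals $\sum_k\ep_k\pi_k(g_{\ell-k})$. Sum over $\ell$ and use $\ep_0p_0\le\delta$.
\end{proof}

The lemma applies to $\phi_j=f'_j$, with $\rho_\pm=M_{\pm1}$ and $\zeta=1$. From now on, $g_j$ denotes $f'_j-\frac c2\sgn(j)$. Together with Lemma \ref{lem:exact}, we have
\begin{equation}\label{eq:r}
 r_\ell:=p_\ell-\bar J_\ell=\sum_{k\ge0}\ep_k\pi_k(g_{\ell-k}),\qquad \sum_{\ell\ge0}|r_\ell|\le C\delta .
\end{equation}
Put $p_\ell=0$ for $\ell<0$. Then \eqref{eq:J} and \eqref{eq:r} imply
\begin{equation}\label{eq:first}
 \sum_{\ell\ge0}|p_\ell-J_\ell|\le C\delta,\qquad \sum_{\ell\ge0}|p_\ell-p_{\ell-1}|\le C\delta .
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:kappa}]
By \eqref{eq:Mhat}, the integrand in \eqref{eq:kappa} is $\xi^{-1}\operatorname{Im}(\widehat\mm\widehat M_j)$. It is bounded near zero, because $\mm M_j$ is a real measure in $\cM$, and it is $O(\xi^{-3})$ at infinity. Now $\sgn(t)=\frac2\pi\int_0^\infty\xi^{-1}\sin(t\xi)\,d\xi$, with uniformly bounded partial integrals. So the first term in \eqref{eq:kappa} equals $\frac12(\mm M_j)(\sgn)=\mm(f'_j)$, that is,
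\begin{equation}\label{eq:kg}
 \kappa_j=\mm(g_j)=\tfrac12(\mm M_j)(\sgn)-\tfrac c2\sgn(j).
\end{equation}
The bound $\mm(|g_j|)\le\tau_j$, which does not involve the queue, completes the proof.
\end{proof}

\subsection{Local equilibrium of the residual times}

For sequences $a_\ell$ and $b_\ell$ defined from a stationary queue, write $a_\ell\approx b_\ell$ if $\sum_{\ell\ge0}|a_\ell-b_\ell|\to0$ as $\delta\downarrow0$, uniformly over all stationary queues with $\sup_{\ell\ge1}|\ep_\ell|\le\delta$. Terms with a negative index are zero. By \eqref{eq:first}, $p_{\ell+j}\approx p_\ell$ for each fixed $j$.

We use the following sandwich argument. Let $\rho_\ell$ be positive measures and $\rho$ a fixed locally finite measure, and suppose that $\rho_\ell(\psi)\approx p_\ell\rho(\psi)$ for all $\psi\in C_c^\infty(\R)$. Then the same holds for every bounded, compactly supported Borel function $\psi$ that is continuous $\rho$-almost everywhere. Indeed, there are $\psi_\pm\in C_c^\infty(\R)$ with $\psi_-\le\psi\le\psi_+$ and $\rho(\psi_+-\psi_-)$ arbitrarily small, and
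\[
 |\rho_\ell(\psi)-p_\ell\rho(\psi)|\le\sum_\pm|\rho_\ell(\psi_\pm)-p_\ell\rho(\psi_\pm)|+p_\ell\,\rho(\psi_+-\psi_-).
\]

\begin{lemma}\label{lem:loc}
If $\phi$ is bounded and has at most countably many discontinuities, then $\pi_\ell(\phi)\approx p_\ell\,\mm(\phi)$.
\end{lemma}

\begin{proof}
\emph{Step 1.} Define the finite positive measures
\[
 \Xi_\ell(\psi)=\sum_{k\ge\ell}u_k(\ms^{k-\ell}\psi)+\sum_{k\le\ell}d_k(\ma^{\ell-k}\psi).
\]
We show that $\Xi_\ell$ is close to $p_\ell$ times Lebesgue measure. For $\psi\in C_c^\infty(\R)$, let $\Psi(w)=\frac12\int|w-t|\psi(t)\,dt$ and $\Phi=\Lambda(\psi-\Psi)$. Since $\Psi''=\psi$, \eqref{eq:taylor} gives
\[
 (1-\ma\ms)\Phi=\Lambda(1-\ma\ms+\mq)\psi=\psi .
\]
Moreover, $\Phi'=\frac12\rho\sgn$, where $\rho$ is the product of $\Lambda$ and the measure $(\psi''-\psi)(-t)\,dt$. The mass of $\rho$ is $-c\int\psi$.

Take $f(k,x,y)=\me_{\ell-k}\Phi(y-x)$. By \eqref{eq:e}, its mean jumps are $\Delta_ef=-1(k\ge\ell)\ms^{k-\ell}\psi$ and $\Delta_df=-1(k\le\ell)\ma^{\ell-k}\psi$. So it is a test function, and \eqref{eq:BAR} reads
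\[
 \Xi_\ell(\psi)=\tE[\ep_L\,\me_{\ell-L}\Phi'(Z)].
\]
Lemma \ref{lem:sum}, with $\rho_+=\ma\rho$, $\rho_-=\ms\rho$ and $\zeta=\int\psi$, and \eqref{eq:r} now give $\Xi_\ell(\psi)\approx p_\ell\int\psi$. By the sandwich argument, this extends to bounded, compactly supported $\psi$ that are continuous except at the origin.

\emph{Step 2.} We recover $u_\ell$ and $d_\ell$. Let $1_+$ and $1_-$ be the indicators of $[0,\infty)$ and $(-\infty,0)$. The two sums defining $\Xi_\ell$ are measures carried by these two half-lines, respectively. Hence
\[
 u_\ell(\psi)=\Xi_\ell(1_+\psi)-\Xi_{\ell+1}(1_+\,\ms\psi),\qquad
 d_\ell(\psi)=\Xi_\ell(1_-\psi)-\Xi_{\ell-1}(1_-\,\ma\psi).
\]
If $\psi\in C_c(\R)$, the four functions on the right have compact support, so Step 1 applies to them. Also $\int_0^\infty(\psi-\ms\psi)=\ms_*(\psi)$ and $\int_{-\infty}^0(\psi-\ma\psi)=\ma_*(\psi)$. Using $p_{\ell\pm1}\approx p_\ell$, we obtain
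\begin{equation}\label{eq:ud}
 u_\ell(\psi)\approx p_\ell\,\ms_*(\psi),\qquad d_\ell(\psi)\approx p_\ell\,\ma_*(\psi).
\end{equation}
By Lemma \ref{lem:basic}(i) and uniform approximation, \eqref{eq:ud} holds for all continuous $\psi$ vanishing at infinity.

\emph{Step 3.} Let $\phi\in C_c^\infty(\R)$ and $t>0$. Put $H(x,y)=(x\wedge y\wedge t)\phi(y-x)$, which vanishes on both axes, and take $f=H(x,y)1(k=\ell)$. At $k=\ell$, the function $\cH f$ differs from $-\phi(y-x)1(x\wedge y<t)$ by at most $|\ep_\ell|$ times a constant depending on $t$ and $\phi$. Since $\sum_\ell|\ep_\ell|p_\ell\le2\delta$, the BAR gives
\[
 \tE[\phi(Z);L=\ell,R_e\wedge R_d<t]\approx u_{\ell-1}(\psi_1)+d_{\ell+1}(\psi_2),
\]
where $\psi_1(w)=\E[H(T_A,w^+)]$ and $\psi_2(w)=\E[H((-w)^+,T_S)]$. These functions are continuous and vanish at infinity. By \eqref{eq:ud}, the right side may be replaced by $p_\ell$ times
\[
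 \ms_*(\psi_1)+\ma_*(\psi_2)=\E[(\partial_xH+\partial_yH)(T_A^*,T_S^*)]
 =\E[\phi(T_S^*-T_A^*);T_A^*\wedge T_S^*<t].
\]
Let $t\to\infty$. By Lemma \ref{lem:basic}(ii), we get $\pi_\ell(\phi)\approx p_\ell\mm(\phi)$ for $\phi\in C_c^\infty(\R)$.

As $\mm$ has no atoms, the sandwich argument gives the lemma for compactly supported $\phi$. The uniform tail bounds in Lemma \ref{lem:basic}(ii) and (iii) remove the restriction on the support.
\end{proof}

\section{Proofs of the main results}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thr:single}}

All $o(\cdot)$ terms below refer to $\delta\downarrow0$, and are uniform over the speeds and the stationary distributions. Let $\ell_\delta=\lfloor\delta^{-1/2}\rfloor$ and $s_\ell=p_\ell-(1+\eta_\ell)\bar J_\ell$ for $\ell\ge1$. We first improve \eqref{eq:r} to
\begin{equation}\label{eq:s}
 \sum_{\ell>\ell_\delta}|s_\ell|=o(\delta).
\end{equation}
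Since $s_\ell=r_\ell-\eta_\ell p_\ell+\eta_\ell r_\ell$, we have from \eqref{eq:W} and \eqref{eq:r} that
\[
 s_\ell=2\pi_0(g_\ell)+\sum_{k\ge1}\ep_k\big[\pi_k(g_{\ell-k})-\kappa_{\ell-k}\,p_\ell\big]+\eta_\ell r_\ell .
\]
As $|\eta_\ell|\le C\delta$ and $2p_0\le\delta$, Lemma \ref{lem:sum} yields
\[
 \sum_{\ell>\ell_\delta}|s_\ell|\le\delta\sum_{j>\ell_\delta}\tau_j+\delta\sum_{j\in\Z}\mathcal E_j+C\delta^2,
 \qquad \mathcal E_j=\sum_{k\ge1}|\pi_k(g_j)-\kappa_jp_{k+j}|\le2\tau_j .
\]
Each $g_j$ has bounded variation. So $\mathcal E_j=o(1)$ for each $j$, by Lemma \ref{lem:loc}, \eqref{eq:kg} and $p_{k+j}\approx p_k$. Since $(\tau_j)$ is summable, \eqref{eq:s} follows.

Next, let $\beta_\ell=W_\ell-W_{\ell-1}=c\ep_\ell(1+\eta_\ell)$, so that $|\beta_\ell|\le C\delta$. Choose $\delta_0\le1$ so that $|\beta_\ell|\le1$. For $\ell\ge1$,
\[
 J_\ell-J_{\ell-1}=c\ep_\ell p_\ell=\tfrac12\beta_\ell(J_\ell+J_{\ell-1})+c\ep_\ell s_\ell .
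\]
Solve this for $J_\ell$, using $(1+\beta/2)/(1-\beta/2)=e^\beta+O(|\beta|^3)$. Since $\sum_\ell|J_\ell|\le C$ by \eqref{eq:first}, we get
\begin{equation}\label{eq:rec}
 J_\ell=e^{\beta_\ell}J_{\ell-1}+t_\ell,\qquad
 \sum_{\ell>\ell_\delta}|t_\ell|\le C\delta^3+C\delta\sum_{\ell>\ell_\delta}|s_\ell|=o(\delta^2).
\end{equation}
With $\theta=J_{\ell_\delta}\exp(-W_{\ell_\delta})$, it follows that
\[
 J_\ell-\theta e^{W_\ell}=\sum_{k=\ell_\delta+1}^\ell e^{W_\ell-W_k}t_k,\qquad \ell>\ell_\delta .
\]
Hence $\sum_{\ell_\delta<\ell\le N}|J_\ell-\theta e^{W_\ell}|\le o(\delta^2)D_N$.

For $\ell\le\ell_\delta$, we have $|W_\ell|\le C\delta^{1/2}$, so $|J_\ell|+|\theta|e^{W_\ell}\le C\delta$ by \eqref{eq:J}. These terms contribute at most $C\delta^{1/2}$. Combining the two ranges with \eqref{eq:first},
\[
 \sum_{\ell=0}^N|p_\ell-\theta e^{W_\ell}|\le C\delta^{1/2}+o(\delta^2)D_N .
\]
If $\theta<0$, replacing it by zero only decreases the left side. This proves \eqref{eq:single}. \qed

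\subsection{Proof of Theorem \ref{thr:main}}

By (2.d), Theorem \ref{thr:single} applies for large $n$ with $\delta=C_1n^{-1/4}$, for a constant $C_1>0$. We omit the superscript $(n)$ from $W$, $\ep$, $\eta$ and $v_\ell$.

\emph{Proof of (iii).} Let $V_n(x)=W_{\lfloor n^{1/2}x\rfloor}$. By \eqref{eq:W},
\[
 V_n(x)=c\sum_{1\le\ell\le n^{1/2}x}\ep_\ell+c\sum_{j\in\Z}\kappa_j\sum_{j^+<\ell\le n^{1/2}x}\ep_\ell\ep_{\ell-j}.
\]
The last inner sum is bounded by $C_1^2x$ and tends to $Q_{|j|}(x)$. By Lemma \ref{lem:kappa}, $V_n\to V$ pointwise, and boundedly on bounded sets. So $e^{V_n}\to e^V$ locally in $L^1$. By (2.d) and (2.e), $1/v_{\lfloor n^{1/2}x\rfloor}$ converges to $1/v(x)$ in the weak-$*$ topology of $L^\infty$. Let $\rho^{(n)}$ be the measure with mass $n^{-1/2}e^{W_\ell}/v_\ell$ at $n^{-1/2}\ell$, for each $\ell\ge0$. It follows that $\rho^{(n)}$ converges vaguely to $h(x)\,dx$.

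For fixed $x$ and $N=\lfloor n^{1/2}x\rfloor$, we have $D_N=O(n^{1/2})$, so $\delta^2D_N$ is bounded. By Theorem \ref{thr:single} and the bounds on $v_\ell$, there are $\theta_n\ge0$, independent of $x$, such that
\begin{equation}\label{eq:loc}
 |\nu^{(n)}-\theta_n\rho^{(n)}|([0,x])\to0 .
\end{equation}
Taking $x=1$ shows that $\theta_n$ is bounded. This proves (iii).

\emph{Convergence in (i).} Under (2.f), $D_\infty=O(n^{1/2})$, so \eqref{eq:loc} holds on the whole half-line. Comparing total masses gives \eqref{eq:TV}. Also $W_\ell\le C_0-\gamma n^{-1/2}\ell$. Hence $h$ is integrable and $\rho^{(n)}$ converges weakly to $h(x)\,dx$, which gives the weak limit of $\nu^{(n)}$.

\emph{Existence in (i).} For $N\ge1$, modify the $n$-th queue by setting $\lambda(\ell)=1-\delta/2$ and $\mu(\ell)=1+\delta/2$ for $\ell>N$. The modified queue has a stationary distribution by \cite[Lemma 2.5]{KMS}.

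For $i\le N$, the modification changes $\eta_i$ by at most $2\delta\sum_{j>N-i}|\kappa_{-j}|$. So, for $k\le\ell\le N$ and any integer $r\ge1$, it changes $W_\ell-W_k$ by at most
\[
 2c\delta^2\Big(r\sum_j|\kappa_j|+(\ell-k)\sum_{j>r}|\kappa_{-j}|\Big).
\]
Above $N$, the increments of the modified potential are at most $-c\delta/2$ for large $n$. Fix $r$ large. Then, for all large $n$ and all $N$, the modified queue satisfies the inequality in (2.f) with the constants $C_0+1$ and $\gamma/2$.

Now fix $n$ so large that, for all modified queues, the bound \eqref{eq:single} over the whole half-line is at most $1/4$. Its term $\ell=0$ gives $\theta\le5/4$. By the exponential decay of $e^{W_\ell}$ and Lemma \ref{lem:basic}, there is an integer $k_0$, independent of $N$, such that
\[
 \tP(L\vee R_e\vee R_d\le k_0)\ge1/2 .
\]
The $\PP$-probability of this event is then also bounded below uniformly in $N$.

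Start from a state in this event. Choose $s$ with $\PP(T_S\le s)>0$. Suppose that the next $k_0$ fresh service times are at most $s$, and that the next fresh inter-arrival time lies in $[t_1,t_2]$. If $t_1$ is large enough in terms of $k_0$, $s$ and the bounds on the speeds, the second arrival finds the system empty, and it occurs within a bounded time. Since $T_A$ is unbounded, $t_2$ can be chosen so that all this has positive probability. Hence arrivals to an empty system have a stationary rate of at least some $\alpha>0$ that does not depend on $N$.

Just after such an arrival, the state is distributed as $(1,T_A,T_S)$, independently of the past of $L(\cdot)$. So these arrivals form a delayed renewal process. By the elementary renewal theorem, its mean cycle length is at most $1/\alpha$. The original and modified queues agree until $L$ exceeds $N$, and $L$ is bounded on bounded time intervals. By Fatou's lemma, the original queue also has a finite mean cycle length. Its normalized occupation measure over a cycle is a stationary distribution.

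\emph{Proof of (ii).} Suppose that stationary distributions exist for infinitely many $n$. For each such large $n$, $J_\ell$ is bounded and $W_\ell\to\infty$ as $\ell\to\infty$. So \eqref{eq:rec} can be solved backwards:
\[
 J_k=-\sum_{\ell>k}e^{W_k-W_\ell}t_\ell,\qquad k\ge\ell_\delta .
\]
By assumption, $\sup_\ell\sum_{k<\ell}e^{W_k-W_\ell}=O(n^{1/2})$. Hence
\[
 \sum_{k\ge0}|J_k|\le C\delta^{1/2}+O(n^{1/2})\,o(\delta^2)\to0 .
\]
This contradicts \eqref{eq:first}, because $\sum_kp_k=1$. \qed

\subsection{Proof of Corollary \ref{cor:sharp}}

Let $\chi_\ell=\sqrt2\cos(\omega\ell+\pi/4)$, which has bounded partial sums. We have
\[
 \chi_\ell\chi_{\ell-j}=\cos(j\omega)-\sin(2\omega\ell-j\omega).
\]
The last term vanishes if $\omega=\pi$. Otherwise its partial sums in $\ell$ are bounded uniformly in $j$. So (2.d) and (2.e) hold with $v=1$, $B(x)=bx$ and $Q_j(x)=a^2x\cos(j\omega)$, and $V(x)=c\,b_{\rm eff}\,x$.

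For $k\le\ell$, put $u=n^{-1/2}(\ell-k)$. Uniformly in $j$, $k$ and $\ell$,
\[
 \sum_{k\vee j<i\le\ell}\ep_i\ep_{i-j}
 =a^2u\cos(j\omega)+(1+u)\,O\big(n^{-1/4}+(1\wedge n^{-1/2}|j|)\big).
\]
Multiply by $\kappa_j$ and sum over $j$. By Lemma \ref{lem:kappa} and dominated convergence,
\[
 W_\ell-W_k=c\,b_{\rm eff}\,u+(1+u)\,o(1),
\]
uniformly in $k\le\ell$. Parts (i) and (ii) of Theorem \ref{thr:main} now apply. \qed

\subsection{Proof of Theorem \ref{thr:K}}

(i) Here $\varphi_A=\overline{\varphi_S}$. So the fraction in \eqref{eq:kappa} is real and $e_{-j}=\overline{e_j}$. Hence $\kappa_{-j}=-\kappa_j$ for all $j$.

(ii) Let $\rho_r=\Gamma(\ma^r\ma_*-\ms^r\ms_*)$, which has mass zero. The second differences in \eqref{eq:Mhat} telescope, and \eqref{eq:FT} gives $\sum_{|j|\le r}\widehat\mm\widehat M_j=-i\xi^{-1}\widehat\rho_r$. Since $|t|=\frac2\pi\int_0^\infty(1-\cos t\xi)\,\xi^{-2}d\xi$, we get
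\[
 \sum_{|j|\le r}\kappa_j=-\frac1\pi\int_0^\infty\operatorname{Re}\widehat\rho_r(\xi)\,\frac{d\xi}{\xi^2}
 =\frac12\int|t|\,\rho_r(dt).
\]
Let $r\to\infty$. By dominated convergence, we may replace $|t|$ by $-t$ under $\Gamma\ma^r\ma_*$, and by $t$ under $\Gamma\ms^r\ms_*$, with errors tending to zero. Put $\gamma_1=\int t\,\Gamma(dt)$ and $m_1=\E[T_A^*-T_S^*]=(\sigma_A^2-\sigma_S^2)/2$. We obtain $K(0)=-\gamma_1+cm_1/2$.

By \eqref{eq:FT} and \eqref{eq:Mhat}, $\Gamma\mq=\mm$. Taking first moments gives $\gamma_1/c+c\,\E[Y^3]/6=-m_1$. Eliminating $\gamma_1$ proves (ii).

(iii) Let $F(q)=(1-G(q))/(G(q)-1+q)$, and let $G_*(q)=(1-G(q))/q$ be the Laplace transform of $T_S^*$. With $q=-i\xi$, we have $\widehat\ma=1/(1-q)$, so
\[
 \widehat\Gamma(\xi)=qF(q)=\frac{1-G(q)}{1-G_*(q)} .
\]
For $\operatorname{Re}q\ge0$ and $q\ne0$, we have $|G_*(q)|<1$ and $|G_*(q)|\le2/|q|$. Also $qF(q)\to c$ as $q\to0$. So $qF(q)$ is bounded and continuous on the closed right half-plane, and analytic in its interior. By the Paley--Wiener theorem, $\Gamma$ is carried by $[0,\infty)$ and has the Laplace transform $qF(q)$.

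Since $\ma_*=\ma$, \eqref{eq:FT} and \eqref{eq:Mhat} give, for $j\ge1$,
\[
 \mm M_{-j}=-\Gamma\ms^{j-1}\ms_*^2,\qquad \mm M_j=-\Gamma\ma^{j+1},\qquad \mm M_0=-(1+\Gamma)\ms_*\ma .
\]
Let $\Pi_t$ be a Poisson variable with mean $t$. By \eqref{eq:kg}, $\kappa_{-j}=0$ and $\kappa_j=-\int\PP(\Pi_t>j)\,\Gamma(dt)$ for $j\ge1$. Using $\E[\sgn(t-T_A)]=1-2e^{-t}$ for $t\ge0$, we also find
\[
 \kappa_0=(1+F(1))G_*(1)-\frac{1+c}2=F(1)-\frac{1+c}2 .
\]
Now $\sum_{j\ge0}z^j\PP(\Pi_t>j)=(1-e^{-(1-z)t})/(1-z)$ and $\int\PP(\Pi_t>0)\,\Gamma(dt)=c-F(1)$. Therefore
\begin{equation}\label{eq:gf}
 \sum_{j\ge0}\kappa_jz^j=F(1-z)-\frac c{1-z}+\frac{c-1}2,\qquad |z|\le1,\ z\ne1 .
\end{equation}
At $z=e^{i\omega}$, the real part of $1/(1-z)$ is $1/2$. This gives the formula for $K$.

Finally, since $\kappa_j=0$ for $j<0$, the function $K$ determines all $\kappa_j$. So it determines the analytic continuation of \eqref{eq:gf} to $z<0$. This tends to $(c-1)/2$ as $z\to-\infty$. Hence $K$ determines $c$, then $F$, and then $G=1-qF/(1+F)$. The last assertion follows by comparison with (i). \qed

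\section*{Appendix: Proof of Lemma \ref{lem:wiener}}

This is the classical Wiener--Pitt argument. Allow complex measures in $\cM$, and let $\rho=1-\ma\ms+\mq$. By Gelfand's theorem, it suffices to show that $\chi(\rho)\ne0$ for every nonzero multiplicative linear functional $\chi$ on $\cM$. The absolutely continuous measures form an ideal $\cM_{ac}=L^1((1+|t|)dt)$. Its nonzero multiplicative linear functionals are the evaluations of the Fourier transform at real points \cite{GRS}.

Suppose first that $\chi$ does not vanish on $\cM_{ac}$. Then it is evaluation at some $\xi\in\R$ on this ideal, and hence on all of $\cM$. We have $\widehat\rho(0)=1/c$. For $\xi\ne0$,
\[
 \widehat\rho(\xi)=(1+\xi^{-2})\big(1-\varphi_A(\xi)\varphi_S(\xi)\big)\ne0,
\]
because $|\varphi_A(\xi)|<1$ by (2.b).

Suppose next that $\chi$ vanishes on $\cM_{ac}$, so that $\chi(\mq)=0$. By (2.b), for some $r$, the singular part $\rho_0$ of $(\ma\ms)^r$ has mass $m<1$. Then
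\[
 |\chi(\ma\ms)|^{rk}=|\chi(\rho_0^k)|\le\|\rho_0^k\|\le m^k+km^{k-1}\|\rho_0\|\to0,\qquad k\to\infty .
\]
So $|\chi(\ma\ms)|<1$, and again $\chi(\rho)\ne0$.

Thus $\rho$ is invertible. Since $\rho$ is real and has mass $1/c$, its inverse is real and has mass $c$. \qed

\end{document}
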